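# The Strength of Unit-Weight Partition Inequalities for Multicommodity Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a complete directed graph with traffic demands, and divide its nodes into an ordered sequence of classes. The partition inequalities of Bienstock, Chopra, Günlük and Tsai place arbitrary non-negative integer weights on the arcs that run forward in this order. We ask how much is lost if every forward arc must have weight one, while consecutive classes may be merged. We show that if a capacity vector $y\ge 0$ satisfies these unit-weight inequalities, then $3y$ satisfies all the weighted inequalities of the partition, rounding included. No smaller integer factor works: an example shows that even $2.003$ fails.

When all arcs that do not run forward have unlimited capacity, this is an approximate max-flow min-cut theorem for arbitrary demands. For such networks we also prove an integral version. If capacities and demands are integers and the unit-weight inequalities hold, then $4y$ admits an integral flow.

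## 1 Problem Definition, Intervals and Cuts

We consider a complete directed graph $G=(V,A)$ and a set $K$ of commodities. Commodity $k$ has a source, a destination and a demand $d^k\ge 0$. A vector $y\ge 0$ gives the arc capacities, so an absent arc is modelled by capacity zero. Let $\pi=(V_0,\dots,V_n)$ be an ordered partition of $V$. An arc from $V_i$ to $V_j$ is *forward* if $i<j$. Give each forward arc $a$ a non-negative integer weight $w_a$, give the other arcs weight zero, and let $l^k$ be the resulting distance from the source of $k$ to its destination. Every integer capacity vector that can carry the demands satisfies the *partition inequality*

$$\sum_{a\in A} w_a y_a\ \ge\ \Big\lceil \sum_{k\in K} l^k d^k\Big\rceil . \tag{1}$$

These inequalities were introduced by Bienstock, Chopra, Günlük and Tsai [3]; see [1] and [2] for later developments. A partition inequality is a *unit inequality* if all its forward arcs have weight one. It is shown in [3] that unit inequalities guarantee feasibility on three nodes. It is also observed there that other weights can define facets once there are four classes.

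Our aim is to measure what the other weights contribute. We prove three statements.

- If $y$ satisfies the unit inequalities of $\pi$ and of all partitions obtained from it by merging consecutive classes, then $3y$ satisfies every partition inequality of $\pi$ (Proposition 2.4).
- The factor 3 cannot be replaced by $2.003$ (Proposition 3.3).
- Suppose, in addition to the hypothesis of the first statement, that $y$ and $d$ are integral and that the arcs which are not forward are given unlimited capacity. Then $4y$ admits an integral flow (Proposition 4.4).

Thus 3 is the best integer in the first statement. We do not determine the best real number there, nor whether 4 can be lowered to 3 in the third.

The second statement runs against a classical fact. A nondecreasing subadditive function of one variable is within a factor 2 of its least concave majorant (Stechkin's lemma; see [8, Chapter 2]). Apart from rounding, this gives the factor 2 when the weight from $V_i$ to $V_j$ depends only on $j-i$.

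The work closest to the first statement comes from metric geometry. Herron and Meyer [12] show that bounded turning arcs are bi-Lipschitz equivalent to certain dyadic models, and such arcs embed in $L_1$ by [10] and [4]; see also [11]. A version of Proposition 2.4(i), with real multipliers and a larger constant, can be extracted from those models. The mere existence of a constant should therefore be credited to that work. Our proof is different. It gives the factor 3, and it gives the integer multipliers that preserve rounding.

The results are also bounds on a flow-cut gap. In general directed graphs this gap is polynomially large [6]. For arbitrary demands it is known to be constant on directed cycles and trees [16], and to be one on series-parallel digraphs [14]. The networks studied here have arbitrary forward arcs, and so exclude no minor. Directed cut conditions are compared in [7], and integral gaps are compared with fractional ones in [5]. We know of no earlier form of the second or third statement.

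The rest of this section restates the problem in terms of intervals. Section 2 treats weighted inequalities and Section 3 gives the lower bound. Section 4, which does not depend on those two sections, treats integral flows.

### 1.1 Spans and Unit Inequalities

Let $E=\{1,\dots,n\}$, where $e$ stands for the boundary between $V_{e-1}$ and $V_e$. An *interval* is a set $[i,j]=\{i,\dots,j\}\subseteq E$, which is empty if $j<i$. An arc $a$ from $V_i$ to $V_j$ has *span* $I_a=[i+1,j]$. The span $I^k$ of a commodity is defined in the same way from its source and destination.

**Claim 1.1** *A set $F$ of forward arcs, together with all arcs that are not forward, contains a path for commodity $k$ if and only if the spans of the arcs in $F$ cover $I^k$.*

**Proof:** A path must cross each boundary in $I^k$ on a forward arc. Conversely, suppose the spans cover $I^k$ and we have reached a node of $V_i$ with $i+1\in I^k$. Some arc of $F$ has $i+1$ in its span. Its tail lies in $V_0\cup\dots\cup V_i$, so it can be reached without forward arcs, and its head lies in a later class than $V_i$. Repeating this step we reach or pass the class of the destination, after which no forward arc is needed. □

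Given the weights $w$, let $\omega(I)$ be the least total weight of a set of arcs whose spans cover the interval $I$. Then $l^k=\omega(I^k)$ and $\omega(I_a)\le w_a$. The function $\omega$ takes non-negative integer values, $\omega(\emptyset)=0$, and

$$\omega(I)\le \omega(I_1)+\dots+\omega(I_c)\qquad\text{whenever } I\subseteq I_1\cup\dots\cup I_c. \tag{2}$$

For $S\subseteq E$ let $\chi_S(I)=1$ if $I$ meets $S$, and $\chi_S(I)=0$ otherwise. These functions are oriented multi-cuts in the sense of [9]. Write

$$y[S]=\sum_{a\in A}\chi_S(I_a)\,y_a,\qquad d[S]=\sum_{k\in K}\chi_S(I^k)\,d^k .$$

Merge consecutive classes of $\pi$ so that only the boundaries in $S$ remain. The unit inequality of the new partition is

$$y[S]\ \ge\ \lceil d[S]\rceil . \tag{3}$$

### 1.2 Networks with Free Backward Arcs

Let $G_\pi$ be the network in which every arc that is not forward has unlimited capacity. Any directed network with a Hamiltonian path of unlimited capacity is equivalent to one of this form: take single nodes as classes, ordered against the direction of the path. A necessary condition for a feasible flow in $G_\pi$ is

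$$y[S]\ \ge\ d[S]\qquad\text{for all } S\subseteq E. \tag{4}$$

A set of arcs *blocks* a commodity if it meets every path for that commodity. The usual cut condition for directed networks asks that each set of arcs have capacity at least the demand it blocks.

**Claim 1.2** *In $G_\pi$ the cut condition is equivalent to (4). It can be tested by one shortest path computation in an acyclic graph with $n+1$ nodes.*

**Proof:** The arcs whose spans meet $S$ block the commodities whose spans meet $S$, so the cut condition implies (4). Conversely, let $F$ be a set of forward arcs, and let $S$ consist of the boundaries that lie in the span of no arc outside $F$. Then $F$ has capacity at least $y[S]$, and by Claim 1.1 it blocks exactly the demand $d[S]$.

For $0\le p<q\le n$, let $c(p,q)$ be the capacity minus the demand of the spans that contain $q$ but not $p$. Let $S=\{s_1<\dots<s_m\}$ and $s_0=0$. Counting each span at the first element of $S$ that it contains, we get $y[S]-d[S]=\sum_t c(s_{t-1},s_t)$. □

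**Remark:** Partitions into two classes are far from sufficient in $G_\pi$. On the nodes $0,\dots,n$, let $(0,n)$ have capacity one and the other forward arcs capacity zero. Require one unit from $i-1$ to $i$ for each $i$. All two-class inequalities hold, but the arc $(0,n)$ has to carry $n$ units.

## 2 Weighted Partition Inequalities

In this section we approximate $\omega$ by a sum of functions $\chi_S$. We first construct a submodular function between $\omega$ and $3\omega$, and then decompose it. The construction imitates the description of a concave majorant as a minimum of affine functions. No bound on the size of the weights is assumed.

For a vector $m\in Z_+^E$ write $m(I)=\sum_{e\in I}m(e)$. Given an integer $\theta\ge0$, call $m$ *$\theta$-admissible* if

$$\theta+m(I)\ \ge\ \omega(I)\qquad\text{for every interval } I. \tag{5}$$

By (2), the vector $m_0(e)=\omega(\{e\})$ is $0$-admissible. For $\theta=1,\dots,\omega(E)$, obtain $m_\theta$ from $m_{\theta-1}$ by lowering positive entries one unit at a time, in any order, for as long as the vector can be kept $\theta$-admissible. The resulting vectors have two properties.

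(a) $m_0\ge m_1\ge\dots\ge m_{\omega(E)}=0$.

(b) If $m_\theta(e)>0$, then $e$ lies in an interval $J$ with $\theta+m_\theta(J)=\omega(J)$.

Define

$$g(I)=\min_{0\le\theta\le\omega(E)}\ \{\theta+m_\theta(I)\}.$$

This function is integer valued and monotone under inclusion, with $g(\emptyset)=0$ and $g(E)=\omega(E)$.

**Claim 2.1** *For every interval $I$ we have $\omega(I)\le g(I)\le 3\omega(I)$.*

**Proof:** The lower bound is (5). For the upper bound put $\theta=\omega(I)$ and $m=m_\theta$. It suffices to show that $m(I)\le2\theta$.

For each $e\in I$ with $m(e)>0$, choose an interval $J_e$ as in (b). Since $\omega(J_e)>\theta$, this interval is not contained in $I$. Thus $J_e\setminus I$ has $c$ maximal subintervals, where $c$ is 1 or 2. Applying (2) to $J_e$, and (5) to each of these $c$ pieces, we obtain

$$\theta+m(J_e)=\omega(J_e)\le\omega(I)+c\,\theta+m(J_e\setminus I).$$

Hence $m(J_e\cap I)\le c\,\theta$.

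If $c=2$ for some $e$, then $I\subseteq J_e$ and we are done. Otherwise each $J_e\cap I$ is an initial or a final segment of $I$ on which $m$ sums to at most $\theta$. The longest such initial segment and the longest such final segment together contain every $e\in I$ with $m(e)>0$. Again $m(I)\le2\theta$. □

The next claim uses the standard argument that partial minimization preserves submodularity [17].

**Claim 2.2** *If $I$, $J$ and $I\cup J$ are intervals, then $g(I\cup J)+g(I\cap J)\le g(I)+g(J)$.*

**Proof:** Let $\theta$ and $\tau$ attain the minima for $I$ and $J$ respectively. By symmetry assume $\theta\ge\tau$. Property (a) gives $m_\theta(J\setminus I)\le m_\tau(J\setminus I)$, and so

$$\theta+m_\theta(I\cup J)+\tau+m_\tau(I\cap J)\ \le\ \theta+m_\theta(I)+\tau+m_\tau(J).$$

The left side is at least $g(I\cup J)+g(I\cap J)$. □

**Claim 2.3** *There are nonempty sets $S_1,\dots,S_N\subseteq E$, not necessarily distinct, such that $N=g(E)$ and $g(I)=\sum_t\chi_{S_t}(I)$ for every interval $I$.*

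**Proof:** By induction on $j$ we construct a list of nonempty subsets of $[1,j]$ that represents $g$ on the subintervals of $[1,j]$. For $j=0$ the list is empty. Suppose the list for $j-1$ is given. For $1\le i<j$ put

$$p_i=g([i,j-1])-g([i+1,j-1]),\qquad q_i=g([i,j])-g([i+1,j]).$$

Exactly $p_i$ sets of the list have largest element $i$. Monotonicity and Claim 2.2 give $0\le q_i\le p_i$. For each $i$, insert $j$ into $p_i-q_i$ of these sets. Then add $g([1,j])-g([1,j-1])$ copies of $\{j\}$ to the list.

Subintervals of $[1,j-1]$ are unaffected. The new list has $g([1,j])$ members, and the number of them that miss $[i,j]$ is

$$q_1+\dots+q_{i-1}=g([1,j])-g([i,j]).$$

So exactly $g([i,j])$ of them meet $[i,j]$. □

The three claims yield the main result of this section.

**Proposition 2.4** *Let $w$ be any non-negative integer weights on the forward arcs of $\pi$.*

*(i) There are sets $S_1,\dots,S_N\subseteq E$, with $N=\omega(E)$, such that $\omega(I)\le\sum_t\chi_{S_t}(I)\le3\omega(I)$ for every interval $I$.*

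*(ii) If $y\ge0$ satisfies (3) for every $S\subseteq E$, then $3y$ satisfies (1).*

**Proof:** Part (i) is Claims 2.1 and 2.3. For (ii), recall that $\omega(I_a)\le w_a$ and $\omega(I^k)=l^k$. By (i),

$$3\sum_a w_ay_a\ \ge\ \sum_t y[S_t]\ \ge\ \sum_t\lceil d[S_t]\rceil\ \ge\ \Big\lceil\sum_t d[S_t]\Big\rceil\ \ge\ \Big\lceil\sum_k l^kd^k\Big\rceil . \qquad □$$

**Corollary 2.5** *If $y\ge0$ satisfies (4), then $3y$ admits a feasible fractional flow in $G_\pi$.*

**Proof:** By the theorem of Onaga and Kakusho [15], capacities $u$ admit a feasible flow if and only if $\sum_a w_au_a\ge\sum_k l^kd^k$ for all non-negative integer arc weights $w$. In $G_\pi$ only weights that vanish outside the forward arcs need to be checked. For these we repeat the last computation without rounding. □

**Remark:** Let $\rho$ be a metric on $\{0,\dots,n\}$ that is *Robinsonian*, meaning that $\rho(i,r)\ge\max\{\rho(i,j),\rho(j,r)\}$ for $i<j<r$. Then $\omega([i+1,j])=\rho(i,j)$ satisfies (2). Each $\chi_S$ is the metric of a partition and embeds isometrically in $\ell_1$. After scaling and rational approximation, Proposition 2.4(i) shows that $\rho$ embeds in $\ell_1$ with distortion at most 3.

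**Remark:** Corollary 2.5 fails without the unlimited arcs, even if all ordered partitions are used. The following network is modelled on the standard example of poset dimension theory. Take nodes $u,v$ and $s_i,t_i$ for $1\le i\le m$, with a unit demand from each $s_i$ to $t_i$. Give capacity one to $(u,v)$. Give capacity $m$ to the arcs $(s_i,u)$ and $(v,t_i)$, and to $(s_i,t_j)$ for $i\ne j$. All other capacities are zero.

Consider any ordered partition. If only one commodity $i$ runs forward, then the path $s_i,u,v,t_i$ has a forward arc. If two commodities $i,j$ run forward, then so does $(s_i,t_j)$ or $(s_j,t_i)$. Thus every unit inequality holds, yet $(u,v)$ has to carry $m$ units.

## 3 A Lower Bound on the Factor

In this section we exhibit weights for which the factor 2 is too small. They come from intervals of two sizes. The long intervals force any approximating function to be large on certain pairs of adjacent boundaries, and the short intervals prevent this.

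Let $h=1000$, let $x_j=(3h+60)j$ for $0\le j\le11$, and let $n=x_{11}$. Divide $E$ into the blocks $Z_j=[x_{j-1}+1,x_j]$ for $1\le j\le 11$, and put $Z_0=Z_{12}=\emptyset$. A *short* interval is any interval with at most $h$ elements, and it costs 1. The *long* intervals are

$$Q_t=Z_{2t-2}\cup Z_{2t-1}\cup Z_{2t},\qquad t=1,\dots,6,$$

and each costs 3. Let $\omega(I)$ be the least cost of a cover of $I$ by short and long intervals. This function satisfies (2).

For $1\le j\le10$ let $B_j=[x_j,x_j+1]$. We need three lower bounds on $\omega$.

- An interval $I$ with $2h+1$ elements has $\omega(I)\ge3$, since two short intervals cannot cover it.
- For $1\le t\le5$ we have $\omega(B_{2t-1}\cup Z_{2t}\cup B_{2t})\ge4$. Indeed, this interval lies in no long interval and has more than $3h$ elements.
- We have $\omega(E)\ge18$. Each odd block $Z_{2t-1}$ requires either $Q_t$ or at least three short intervals, and no short or long interval meets two odd blocks.

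For the next two claims, suppose that $\eta\ge0$ and that $g=\sum_S\lambda_S\chi_S$, with real $\lambda_S\ge0$, satisfies

$$\omega(I)\ \le\ g(I)\ \le\ (2+\eta)\,\omega(I)\qquad\text{for every interval } I. \tag{6}$$

The same sum defines $g$ on all subsets of $E$, where it is monotone and submodular. Note that $g(\{e\})\ge1$ for every $e$. Define the *excess* of a nonempty interval $B$ to be $\varepsilon(B)=g(B)-1$.

**Claim 3.1** *We have $\sum_{j=1}^{10}\varepsilon(B_j)\ge2-18\eta$.*

**Proof:** Each of $B_{2t-1}$ and $B_{2t}$ meets $Z_{2t}$ in one element. Submodularity gives

$$4\ \le\ g(B_{2t-1}\cup Z_{2t}\cup B_{2t})\ \le\ g(Z_{2t})+\varepsilon(B_{2t-1})+\varepsilon(B_{2t}).$$

Since $(Q_1\cup\dots\cup Q_t)\cap Q_{t+1}=Z_{2t}$, it also gives

$$18(2+\eta)\ \ge\ \sum_{t=1}^6 g(Q_t)\ \ge\ g(E)+\sum_{t=1}^5 g(Z_{2t})\ \ge\ 18+20-\sum_{j=1}^{10}\varepsilon(B_j). \qquad □$$

**Claim 3.2** *We have $\sum_{j=1}^{10}\varepsilon(B_j)\le1+291\eta$.*

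**Proof:** We first show that excess can be moved $h$ places to the right at a small loss. Let $B=[a,b]$ be a nonempty short interval with $h\le b\le n-h-1$. The short intervals $[b-h+1,b]$ and $[a,a+h-1]$ have intersection $B$ and union $R=[b-h+1,a+h-1]$. Hence

$$g(R)\ \le\ 2(2+\eta)-g(B)\ =\ 3+2\eta-\varepsilon(B).$$

Let $F=[a+h,b+h+1]$. The interval $R\cup F$ has $2h+1$ elements, so $g(R\cup F)\ge3$. By submodularity, every $C\subseteq R$ satisfies

$$\varepsilon(B)\ \le\ g(R\cup F)-g(R)+2\eta\ \le\ g(C\cup F)-g(C)+2\eta. \tag{7}$$

The choice $C=\{a+h-1\}$ gives

$$\varepsilon([a,b])\ \le\ \varepsilon([a+h-1,\,b+h+1])+2\eta. \tag{8}$$

Starting from $B_j$, apply (8) exactly $s=3(10-j)$ times. We arrive at the interval $[30h+60j-s,\ 30h+60j+s+1]$. Since $s\le27$, it is contained in

$$B_j^*=[30h+60j-29,\ 30h+60j+29].$$

Thus $\varepsilon(B_j)\le\varepsilon(B_j^*)+6(10-j)\eta$.

For $1\le j\le 11$ let $C_j=[31h+30,\ 31h+60j-30]$. When $B=B_j^*$ we have $C_j\subseteq R$ and $C_j\cup F=C_{j+1}$. So (7) gives

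$$\varepsilon(B_j^*)\le g(C_{j+1})-g(C_j)+2\eta .$$

Summing over $j=1,\dots,10$,

$$\sum_{j=1}^{10}\varepsilon(B_j)\ \le\ g(C_{11})-g(C_1)+270\eta+20\eta .$$

Here $C_1$ is a single element, while $C_{11}$ has 601 elements and is short. Hence $g(C_{11})-g(C_1)\le1+\eta$. □

Together the two claims show that (6) requires $\eta\ge1/309$.

**Proposition 3.3** *There is a complete directed graph, with non-negative integer demands and capacities $y$, such that $y$ satisfies the unit inequality of every ordered partition, while $2.003\,y$ violates a partition inequality even before rounding. In particular, $2y$ admits no feasible flow in the corresponding network $G_\pi$.*

**Proof:** Take the nodes $0,\dots,n$, and let $\pi$ consist of single nodes in this order. Each nonempty interval is the span of exactly one forward arc. Introduce one commodity with each such span, and put $w_a=\omega(I_a)$. By (2) and Claim 1.1, $l^k=\omega(I^k)$.

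Since $0.003<1/309$, the linear system (6) has no solution $\lambda\ge0$ when $\eta=0.003$. Farkas' lemma gives rational multipliers $d\ge0$ for its lower bounds and $y\ge0$ for its upper bounds such that

$$y[S]\ge d[S]\quad\text{for all } S\subseteq E,\qquad 2.003\sum_a w_ay_a<\sum_k l^kd^k .$$

Multiply both by a common factor to make them integral. Then (3) holds for every $S$.

Finally, give each backward arc capacity $\sum_k d^k$. If an ordered partition makes one of these arcs forward, its unit inequality holds trivially. Every other ordered partition arises from $\pi$ by merging consecutive classes. □

**Remark:** The weights in this example satisfy $1\le w_{(i,j)}\le j-i$, so they lie in the range considered in [3, Claim 2.7].

## 4 Integral Flows

Corollary 2.5 rests on linear programming duality and gives only fractional flows. In this section we construct integral flows directly.

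By a *family* we mean a finite list of nonempty intervals, with repetitions allowed. A family $Y$ *dominates* a family $D$ if every set $S$ meets at least as many members of $Y$ as of $D$. In the application, $Y$ has one member for each unit of capacity and $D$ has one for each unit of demand, and domination is condition (4).

### 4.1 Deleting a Unit of Capacity

Let $f(S)$ be the number of members of $Y$ that meet $S$, minus the number of members of $D$ that meet $S$. Write $\sigma(x)=f(\{x\})$. We allow $S$ to contain the element $0$, which lies in no interval, so that $\sigma(0)=0$.

**Claim 4.1** *Suppose that $Y$ dominates $D$ and that $\sigma$ is not identically zero. Then one of the following can be done without destroying domination: add a one-element interval to $D$; extend a member of $D$ by one element; or delete the first element from a member of $Y$ that has at least two elements.*

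**Proof:** Let $x$ be the least element with $\sigma(x)>0$, so that $\sigma(x-1)=0$. Define $\alpha$ in the same way as $f$, but counting only intervals that lie entirely to the left of $x$. Define $\beta$ likewise for intervals entirely to the right of $x$. Let $S^-$ and $S^+$ be the parts of $S$ strictly to the left and to the right of $x$. For every $S$ containing $x$,

$$f(S)=\alpha(S^-)+\sigma(x)+\beta(S^+).$$

Let $\alpha^*$ and $\beta^*$ be the minimum values of $\alpha$ and $\beta$. If $\alpha^*+\sigma(x)+\beta^*\ge1$, we add $\{x\}$ to $D$. Otherwise this sum is zero, so $\alpha^*<0$ or $\beta^*<0$. Moreover, a set $S$ containing $x$ then has $f(S)=0$ only if $S^-$ minimizes $\alpha$ and $S^+$ minimizes $\beta$.

Suppose $\alpha^*<0$, and let $T\subseteq[1,x-1]$ minimize $\alpha$. An interval that meets $T\cup\{x-1\}$ either contains $x-1$, or ends before $x-1$ and meets $T$. If $T$ met no member of $D$ ending at $x-1$, we would therefore have

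$$f(T\cup\{x-1\})\le\sigma(x-1)+\alpha(T)<0,$$

which contradicts domination. So every such $T$ meets a member of $D$ ending at $x-1$, and hence meets a fixed longest one, $J$. Replace $J$ by $J\cup\{x\}$. This lowers $f(S)$ by one if $S$ contains $x$ and misses $J$, and leaves it unchanged otherwise. For the affected sets, $S^-$ does not minimize $\alpha$, so $f(S)$ was at least one.

Suppose instead $\beta^*<0$, and let $T\subseteq[x+1,n]$ minimize $\beta$. An interval that meets $T\cup\{x-1\}$ either contains $x-1$, or begins at or after $x$ and meets $T$. If $T$ met no member of $Y$ beginning at $x$, we would have

$$f(T\cup\{x-1\})\le\sigma(x-1)+\beta(T)<0 .$$

So every such $T$ meets a fixed longest member $I$ of $Y$ beginning at $x$. In particular, $I$ has at least two elements. Delete $x$ from $I$. This lowers $f(S)$ by one if $S\cap I=\{x\}$, and leaves it unchanged otherwise. For the affected sets, $S^+$ does not minimize $\beta$, so $f(S)$ was at least one. □

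**Claim 4.2** *Suppose that $Y$ dominates $D$, and delete any one member $I$ from $Y$. Then domination can be restored by deleting at most one member from $D$.*

**Proof:** Each operation of Claim 4.1 lowers $\sum_x\sigma(x)$ by one. Starting from $Y$ and $D$, we therefore reach families $Y'$ and $D'$ such that $Y'$ dominates $D'$ and $\sigma\equiv0$. Each member of $Y$ has been replaced by a nonempty subinterval of itself. Each member of $D$ has been replaced by an interval containing it, and $D'$ may also have new members.

Let $I'=[a,b]$ be the member of $Y'$ that comes from $I$. Suppose that $p$ members of $Y'$ and $q$ members of $D'$ contain $I'$. Inclusion-exclusion for the new families gives

$$0\le f(\{a,b\})=\sigma(a)+\sigma(b)-p+q=q-p,$$

and this also holds if $a=b$. Since $p\ge1$, some $J'\in D'$ contains $I'$.

Every set that meets $I'$ meets $J'$. Hence $Y'$ without $I'$ dominates $D'$ without $J'$. Undoing the operations on the remaining members cannot decrease $f$. It thus suffices to delete from $D$ the member from which $J'$ came, if there is one. □

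### 4.2 Routing the Demands

A *cover* of an interval $J$ is a set of members of $Y$ whose union contains $J$. We construct covers by repeatedly cutting the ground set in two, in such a way that no member of $Y$ is cut twice. Given an interval $X=[l,r]$, call a subinterval of $X$ *anchored* if it contains $l$ or $r$.

**Claim 4.3** *Let $Y$ and $D$ be families of subintervals of $X$ such that $Y$ dominates $D$. Then one can choose a cover for each member of $D$ so that every member of $Y$ lies in at most four of the covers, and every anchored member lies in at most two.*

**Proof:** We use induction on $|X|$ and, for fixed $|X|$, on $|Y|$. We may assume that $D$ is not empty. There are two cases.

*Case 1: $X$ is the union of one or two anchored members of $Y$.* Delete these members. By Claim 4.2, domination is restored by deleting at most two members of $D$. Cover each of the latter by the deleted members of $Y$, which are thereby used at most twice. Apply the induction hypothesis to the remaining families.

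*Case 2: $X$ is not such a union.* Then $l<r$, since otherwise domination would give a member of $Y$ equal to $X$. Let $z$ be the last element of a longest member of $Y$ containing $l$, and let $z=l$ if there is no such member. Then $z<r$.

No anchored member of $Y$ contains both $z$ and $z+1$. For members containing $l$, this follows from the choice of $z$. A member containing both $z$ and $r$ would put us in Case 1.

Put $X_1=[l,z]$ and $X_2=[z+1,r]$. Let $Y_i$ and $D_i$ consist of the nonempty intersections of the members of $Y$ and $D$ with $X_i$. By considering sets $S\subseteq X_i$ we see that $Y_i$ dominates $D_i$. Apply the induction hypothesis in $X_1$ and in $X_2$. Cover each $J\in D$ by the members of $Y$ whose parts were used to cover $J\cap X_1$ or $J\cap X_2$.

It remains to count the uses. A member of $Y$ that is anchored in $X$ lies within one $X_i$ and is anchored there, so it is used at most twice. A member that contains $z$ and $z+1$ has two parts, each anchored in its own $X_i$, so it is used at most four times. Any other member lies within one $X_i$ and is used at most four times. □

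**Proposition 4.4** *Let the capacities $y$ and the demands $d$ be non-negative integers that satisfy (4). Then $4y$ admits an integral feasible flow in $G_\pi$.*

**Proof:** Let $Y$ contain $y_a$ copies of $I_a$ for each forward arc $a$. Let $D$ contain $d^k$ copies of $I^k$ for each commodity with nonempty span. The other commodities need no forward arcs. By (4), $Y$ dominates $D$. Apply Claim 4.3 with $X=E$, and use Claim 1.1 to turn each cover into a path carrying one unit. At most $4y_a$ of these paths use the forward arc $a$. □

The member to be deleted in Claim 4.2 can be found by trying each candidate and applying the test of Claim 1.2. The flow can therefore be computed in time polynomial in $|V|$, $|K|$, the total forward capacity and the total demand. By Proposition 3.3, the best integer factor in Proposition 4.4 is either 3 or 4.

### 4.3 Interval Graphs

Both flow theorems carry over to undirected interval graphs with capacities on the nodes. (See [13] for a node-capacitated theorem of this kind for planar graphs with all terminals on one face.) We use the convention that a path consumes capacity at its inner nodes only. A node set $U$ *blocks* a pair of nodes if every path between them has an inner node in $U$.

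**Corollary 4.5** *Let an interval graph have node capacities $y\ge0$ and demands between pairs of non-adjacent nodes. Suppose that every node set has capacity at least the demand it blocks. Then $3y$ admits a feasible fractional flow. If capacities and demands are integers, then $4y$ admits an integral one.*

**Proof:** Represent the nodes by closed real intervals with integer endpoints between $0$ and $n$. Identify $e\in E$ with the real segment from $e-1$ to $e$. Let the span of a node be the set of segments contained in its interval. Let the span of a demand pair be the set of segments lying between its two intervals.

The spans of the inner nodes of any path joining a pair cover the span of that pair. Conversely, any set of nodes whose spans cover the span of a pair contains the inner nodes of a path joining it. Taking $U$ to be the set of nodes whose spans meet $S$, we obtain (4). Now represent each node with nonempty span by a forward arc with the same span and capacity, adding up the capacities of parallel arcs. Corollary 2.5 and Proposition 4.4 give the required flows. □
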